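# Averaged sorted eigenvalues determine the spectrum of a diffusion tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sorted eigenvalues of an estimated diffusion tensor are biased, and averaging them over voxels does not remove the bias. We ask whether the three averages nevertheless determine the three true eigenvalues. We prove that they do for every integrable additive noise law that is invariant under rotations and under a change of sign, at every noise level. Such noise also never changes which of the two eigenvalue gaps is larger on average. The statement is false without sign symmetry, and false for matrices of every order greater than three. The proof rests on an exact formula for the expected middle eigenvalue of a sum of two randomly rotated real symmetric $3\times3$ matrices.

## 1. Introduction

In diffusion tensor imaging (DTI), each voxel carries a symmetric $3\times3$ matrix whose eigenvalues measure the diffusivity of water along three axes. The estimated eigenvalues are usually sorted by size and averaged over a region. Sorting inflates the largest and deflates the smallest [Pierpaoli and Basser (1996)], so the averages converge to the wrong values.

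Work on this bias has taken two main directions. One reduces it, for example by using eigenvectors to guide the sorting [Martin et al. (1999), Basser and Pajevic (2000)]. The other describes the distribution of the sorted eigenvalues, asymptotically or under Gaussian noise [Anderson (2001), Zhu et al. (2007), Gasbarra, Pajevic and Basser (2017)].

Yu, Zhang, Alexander and Davidson (2013) instead leave the bias in place. They test isotropy by comparing contrasts of locally averaged sorted eigenvalues with their values in isotropic tissue. Their Corollary 1 establishes power under the hypothesis that the two *expected* gaps are unequal. Their Remark 2 suggests separating prolate, oblate and nondegenerate tensors in a similar way. Both points lead to a prior question: **can two different spectra have the same expected sorted eigenvalues?** To our knowledge this has not been addressed, even for Gaussian noise.

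In this paper we show that they cannot, for any rotation-invariant and sign-symmetric noise with a finite mean. No density, unimodality or small-noise assumption is needed. We also show that the expected gaps are ordered exactly as the true gaps are. Counterexamples show that both sign symmetry and the dimension three are essential.

Section 2 reviews related results, and Sections 3 and 4 give the model and an estimator. Section 5 states the theorems, Section 6 gives examples and Section 7 discusses their scope. All proofs are in the Appendix.

## 2. Background

We write $\lambda(X)=(\lambda_1,\lambda_2,\lambda_3)$ for the eigenvalues of a symmetric matrix in decreasing order.

### 2.1. Invariant noise and rotated sums

Rotation-invariant Gaussian noise is a standard model in DTI [Schwartzman, Mascarenhas and Taylor (2008)]. Gasbarra, Pajevic and Basser (2017) express the resulting eigenvalue density through a spherical integral. They make it explicit for isotropic tensors and in the small-noise limit.

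Every rotation-invariant law is a mixture of the laws of $OBO^T$, with $B$ fixed and $O$ a Haar orthogonal matrix. Describing $\lambda(A+OBO^T)$ is the randomized Horn problem. For real $3\times3$ matrices, Coquereaux and Zuber (2019) write the density as an integral involving the roots of a quartic, and exhibit logarithmic and power divergences. These papers do not give monotonicity or injectivity of the mean. Spectrum recovery in the different regime of growing dimension is studied by Lolas and Ying (2021).

Given three moments, the *full distribution* of $\lambda(A+W)$ identifies the spectrum of $A$ easily, through traces of powers. Our question concerns what survives in the three *means*.

### 2.2. Planar sections of a tensor

For a unit vector $u$, let $x\ge y$ be the eigenvalues of the quadratic form $X$ restricted to $u^\perp$. Define

$$f_X(u)=u^TXu-\tfrac13\operatorname{tr}X,\qquad \rho_X(u)=\tfrac12(x-y).$$

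The zeros of $\rho_X$ are the optic axes of crystal optics, or equivalently Maxwell's multipole vectors [see Dennis (2004)]. For uniform $u$, the law of $(x,y)$ is the classical Dixon–Anderson density [see Forrester (2010), Chapter 4]. We use both descriptions.

## 3. Statistical model on local eigenvalues

Let $a=(a_1\ge a_2\ge a_3)$ be the true spectrum and $A=\operatorname{diag}(a)$. In $n$ neighboring voxels we observe

$$D_j=O_jAO_j^T+\beta_jI+W_j,\qquad j=1,\dots,n. \tag{3.1}$$

The orientations $O_j$ and the shifts $\beta_j$ are fixed and arbitrary. The shifts play the role of the block effects of Yu et al. (2013). The $W_j$ are independent copies of a symmetric random matrix $W$.

**Condition A.** $E\|W\|<\infty$; $OWO^T$ has the law of $W$ for every orthogonal $O$; and $-W$ has the law of $W$.

The object of study is the map

$$m(a)=E\,\lambda(A+W). \tag{3.2}$$

Under Condition A, $m(a)$ and $a$ have the same sum, and $E\lambda(D_j)=m(a)+\beta_j(1,1,1)$.

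## 4. Inverting the local averages

The shifts absorb the trace, so take $\sum a_i=0$. Let $\bar\lambda_n$ be the average of the vectors $\lambda(D_j)$, centered to have sum zero. For a known noise law, define $\hat a_n$ as any minimizer of

$$\|m(a')-\bar\lambda_n\|\quad\text{over ordered } a' \text{ with sum zero}. \tag{4.1}$$

This estimator needs only the three reported averages. It uses no eigenvectors and no alignment of the voxels. It can be consistent for all $a$ only if $m$ is one-to-one.

## 5. Theoretical properties

We begin with an exact formula, which does not require sign symmetry.

**Theorem 1.** *Let $A,B$ be real symmetric $3\times3$ matrices, not both scalar. Let $O$ be Haar distributed, and let $u,u'$ be independent and uniform on the sphere. Then*

$$E\lambda_2(A+OBO^T)=\frac{\operatorname{tr}A+\operatorname{tr}B}{3}+\frac32E\Big[\{f_A(u)+f_B(u')\}\log\max\{\rho_A(u),\rho_B(u')\}\Big].$$

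The second term in braces drops out when the noise is sign-symmetric. The noise then acts on the middle eigenvalue only through the law of the scalar $\rho_B(u')$. This leads to our main result.

**Theorem 2.** *Assume Condition A.*

*(i) The mean $m_2(a)$ strictly increases when a positive amount is transferred to $a_2$ from $a_1$ or from $a_3$, provided that the order of the $a_i$ is kept.*

*(ii) The map $m$ is one-to-one on $\{a_1\ge a_2\ge a_3\}$. Its image is closed and its inverse is continuous.*

The extreme eigenvalues are convex or concave functions of the matrix, but the middle one is neither. Part (i) therefore does not follow from the usual majorization arguments. The derivative in question is a difference of two integrals, and both diverge logarithmically when signal and noise approach prolate tensors of equal size. The proof compares them uniformly.

**Corollary 1.** *Under Condition A, the numbers $(m_1-m_2)-(m_2-m_3)$ and $(a_1-a_2)-(a_2-a_3)$ have the same sign, and they vanish together.*

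In model (3.1), the unequal-gap hypothesis in Corollary 1 of Yu et al. (2013) thus holds exactly when the true eigenvalues are not equally spaced.

**Corollary 2.** *Under (3.1) and Condition A, $\hat a_n\to a$ almost surely.*

In particular, the limiting averages distinguish isotropic, prolate, oblate and nondegenerate tensors. The next theorem shows that the setting of Theorem 2 is sharp. We define $m$ by (3.2) in any dimension.

**Theorem 3.** *Let $d\ge3$. Let $a,a'\in\mathbb R^d$ be ordered spectra with equal sums, equal sums of squares and different ranges.*

*(i) There is a bounded, mean-zero, rotation-invariant noise for which $m(a)=m(a')$.*

*(ii) If both spectra are symmetric about zero, the noise can be taken to satisfy Condition A. Such pairs exist for every $d\ge4$.*

The case $d=2$ follows from the convexity step in Appendix A.5. Hence $m$ is injective for all noise satisfying Condition A **if and only if $d\le3$**.

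## 6. Examples

**Example 1.** Let $A=B=\operatorname{diag}(1,0,0)$. The eigenvalues of $A+OBO^T$ are $1+s$, $1-s$ and $0$, with $s$ uniform on $(0,1)$. So $E\lambda_2=1/2$. Theorem 1, after one integration by parts, gives $\frac23-2\int_0^1s^2(1-s)\,ds=\frac12$, in agreement.

**Example 2.** Yu et al. (2013) simulate the anisotropic spectra $(1.0,0.55,0.55)$, $(0.8,0.8,0.5)$ and $(0.9,0.7,0.5)$. Under Condition A, the first two satisfy their unequal-gap hypothesis at every noise level, and the third at none. By Theorem 2, all three have distinct means, and none has the means of an isotropic tensor.

**Example 3.** The spectra $(4,1,1)$ and $(2+\sqrt3,2,2-\sqrt3)$ have the same mean diffusivity and the same fractional anisotropy. The first is prolate and the second is nondegenerate. By Theorem 3, some skewed rotation-invariant noise gives them identical expected sorted eigenvalues.

## 7. Discussion

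In three dimensions and under Condition A, sorting distorts the averaged eigenvalues but loses no information about the spectrum. The conclusion of Corollary 1 can be used without knowing the noise law. The inversion (4.1) does require that law.

Condition A idealizes DTI errors. With Rician signals and finitely many gradients it holds only approximately, for instance near isotropy under the designs of Gasbarra, Pajevic and Basser (2017). We have not treated spatially dependent errors or adaptively chosen neighborhoods. Theorem 3 also leaves open whether $m$ is injective for Gaussian noise when $d\ge4$.

## Appendix: Proofs

### A.1. Proof of Theorem 1

Let $X\ne0$ be traceless, with eigenvalues $\lambda_i$ and eigenvectors $e_i$. Put $H=(\lambda_1-\lambda_3)/2$, and define the unit vectors

$$o_\pm=\big(\sqrt{\lambda_1-\lambda_2}\,e_1\pm\sqrt{\lambda_2-\lambda_3}\,e_3\big)/\sqrt{2H}.$$

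Then $X=\lambda_2I+H(o_+o_-^T+o_-o_+^T)$. It follows that $o_\pm^TXo_\pm=-2\lambda_2$ and

$$\rho_X(u)=H\,|u\times o_+|\,|u\times o_-|. \tag{A.1}$$

Averaging $f_X$ over rotations about $o_\pm$ gives $-\lambda_2(3s^2-1)$, where $s=u\cdot o_\pm$. Since $\int_0^1(3s^2-1)\log(1-s^2)\,ds=-2/3$, we get $E\{f_X\log|u\times o_\pm|\}=\lambda_2/3$. Also $Ef_X=0$. Thus, for every nonscalar $X$,

$$\lambda_2(X)=\tfrac13\operatorname{tr}X+\tfrac32E\{f_X(u)\log\rho_X(u)\}. \tag{A.2}$$

Apply this to $X=A+W$ with $W=OBO^T$. Fubini's theorem applies by (A.1). Fix $u$, and represent the traceless part of each restriction to $u^\perp$ by a complex number $\zeta$, so that $\rho=|\zeta|$ and $\zeta_X=\zeta_A+\zeta_W$.

A rotation about $u$ preserves the law of $W$ and the value $f_W(u)$, and it multiplies $\zeta_W$ by a phase. By Jensen's formula, the average of $\log|\zeta_A+e^{i\phi}\zeta_W|$ over $\phi$ is $\log\max(\rho_A,\rho_W)$. Finally, $(f_W,\rho_W)(u)=(f_B,\rho_B)(u')$ with $u'=O^Tu$, which is uniform and independent of $u$. ∎

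### A.2. Coordinates and radial monotonicity

Under Condition A, $W$ is a mixture of laws $\pm OBO^T$ with an independent fair sign. It suffices to prove Theorem 2(i) for each such law. We may take $A$ and $B$ traceless, and the case $B=0$ is trivial.

Let $F$ be the distribution function of $\rho_B(u')$, and put $K(r)=\int\log\max(r,s)\,dF(s)$, so that $rK'=F$. For the restriction of $A$, write $t=(x+y)/2$, $\rho=(x-y)/2$ and $v=\rho^2$. Since $f_A=-2t$, Theorem 1 gives

$$m_2(a)=\Lambda(a):=-3E\{tK(\rho)\}. \tag{A.3}$$

Suppose $a_1>a_2>a_3$, and write $p(s)=\prod_j(s-a_j)=s^3-Ps-Q$. The variables $u_j^2=(a_j-x)(a_j-y)/p'(a_j)$ are Dirichlet$(\frac12,\frac12,\frac12)$. Hence $(x,y)$ has the law

$$\frac{(x-y)\,dx\,dy}{2\pi Y}=\frac{2\rho\,dt\,d\rho}{\pi Y},\qquad Y=\sqrt{-p(x)p(y)}, \tag{A.4}$$

on $a_3<y<a_2<x<a_1$. These are the orthogonal sphero-conal coordinates, with $|\nabla x|^2=-2p(x)/\rho$ and $|\nabla y|^2=2p(y)/\rho$. Therefore

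$$|\nabla t|^2=|\nabla\rho|^2=\sigma:=P-v-3t^2,$$

$$-\rho\nabla t\cdot\nabla\rho=\eta:=\tfrac12\{p(x)+p(y)\}=t^3+(3v-P)t-Q.$$

Both $t$ and $xy+P/3$ are spherical harmonics of degree two. This gives

$$\Delta t=-6t,\qquad \Delta t^2=2P-2v-18t^2,\qquad \Delta v=4P-8v-12t^2.$$

By (A.1), $\Delta\log\rho=-2$ where $\rho>0$.

Suppose temporarily that $F'$ is smooth with compact support in $(0,\infty)$, and put $\kappa=F'(\rho)/\rho$. For a polynomial $g(t,v)$, Green's formula gives

$$E(F\Delta g)=E\{\kappa(\eta g_t-2v\sigma g_v)\},\qquad E(K\Delta g)=E\{g(\kappa\sigma-2F)\}. \tag{A.5}$$

In particular, $E(tF)=-E(\kappa\eta)/6$ and $E(F)=E(\kappa\sigma)/2$.

Let $g_1=(a_1-a_2)/2$ and $g_2=(a_2-a_3)/2$. Put $\xi=(x-a_2)/2$ and $\upsilon=(a_2-y)/2$, so that $\rho=\xi+\upsilon$. Then $-p(x)=8U_1$ and $p(y)=8U_2$, where

$$U_1=\xi(g_1-\xi)(g_2+\xi),\qquad U_2=\upsilon(g_2-\upsilon)(g_1+\upsilon). \tag{A.6}$$

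**Lemma 1.** *If $g_1\ge g_2$, then $\Lambda(sa)$ is nonincreasing in $s>0$.*

*Proof.* Let $N(r)=E(t;\rho>r)$. Since $Et=0$,

$$\Lambda(sa)=-3s\int_0^\infty N(r)F(sr)\,dr/r.$$

So it suffices to show $N\ge0$. The identity $E(tF)=-E(\kappa\eta)/6$ for all smooth $F$, together with (A.4), gives for almost every $r$

$$N(r)=\frac1{3\pi}\int_{\rho=r}\sinh\Big(\frac12\log\frac{U_1}{U_2}\Big)dt.$$

Let $*$ denote reflection of the interval of integration about its midpoint. It is enough to prove $U_1U_1^*\ge U_2U_2^*$.

- If $r\le g_2$, the reflection swaps $\xi$ and $\upsilon$. Then $U_1-U_2^*=2\xi^2(g_1-g_2)\ge0$, and likewise $U_1^*\ge U_2$.
- If $r\ge g_1$, it swaps $g_1-\xi$ and $g_2-\upsilon$. Then $U_1-U_2^*=(g_1-\xi)(g_2+\xi)(g_1-g_2)\ge0$, and likewise $U_1^*\ge U_2$.
- If $g_2\le r\le g_1$, it sends $\upsilon$ to $g_2-\upsilon$. For fixed $\upsilon$, the product $U_2U_2^*$ is constant in $r$, while $U_1U_1^*$ is log-concave. The two previous cases cover the endpoints.

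Repeated eigenvalues are covered by continuity. ∎

### A.3. The derivative of the middle eigenvalue

Parametrize the spectra with $g_1\ge g_2>0$ as

$$a=(2c/3,\,-c/3+\varepsilon,\,-c/3-\varepsilon),\qquad 0<\varepsilon\le c/3.$$

Put $\tau=t+c/3$. Let $\theta$ be the angle opposite $\rho$ in the triangle with sides $\tau,\varepsilon,\rho$. Then $Y^2=VS$, where

$$V=(c-\tau)^2-v,\qquad S=4\tau^2\varepsilon^2-(\tau^2-v+\varepsilon^2)^2=4\tau^2\varepsilon^2\sin^2\theta.$$

On $\rho=r$, the variable $\tau$ ranges from $|r-\varepsilon|$ to $\min(r+\varepsilon,c-r)$. Integrating over this interval, define

$$T_+(r)=\int(c+\tau)V\cos^2\theta\,\frac{d\tau}Y,\qquad T_-(r)=r^2\int\tau\sin^2\theta\,\frac{d\tau}Y.$$

Both functions are nonnegative and vanish for $r\ge(c+\varepsilon)/2$.

**Lemma 2.** *Normalize $c+\varepsilon=2$, and put $k=1-\varepsilon\in[\frac12,1)$.*

*(a) $T_+$ is nonincreasing, with $T_+(0+)=2\pi k/\varepsilon$. Moreover, $T_+(r)\ge\pi k(k-r)/r$ for $\varepsilon<r<k$.*

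*(b) With $n_L(r)=r^2\,\mathbf 1\{r<L\}/\{2\sqrt{L(L-r)}\}$, we have for $r<1$*

$$T_-(r)\le\frac1\varepsilon\int_k^1n_L(r)\,dL\le r^{3/2}\min\{(1-r)^{-1/2},\varepsilon^{-1/2}\}.$$

*Proof.* Let $\Gamma(\tau,r)=(c+\tau)\sqrt V$ for $\tau<c-r$, and $\Gamma=0$ otherwise. This function is nonincreasing in both arguments. It is concave in $\tau$ on $[0,c-r]$, where $|\Gamma_\tau|\le(c+\tau)(c-\tau)/\sqrt V$.

For $r>\varepsilon$, substitute $\tau=q+\varepsilon\cos\theta$ with $q=(r^2-\varepsilon^2\sin^2\theta)^{1/2}$. This gives

$$T_+(r)=\int_0^\pi\frac{\cos^2\theta}{2q}\,\Gamma(q+\varepsilon\cos\theta,r)\,d\theta,$$

which is nonincreasing in $r$. For $r<k$ we have $q\le r$, $c\ge2k$ and $V\ge4k(k-r)\ge4(k-r)^2$. These give the lower bound in (a).

For $r<\varepsilon$, substitute $\tau=q+r\cos\psi$ with $q=(\varepsilon^2-r^2\sin^2\psi)^{1/2}$. Then $\cos^2\theta=q^2/\varepsilon^2$ and

$$T_+(r)=\frac1{2\varepsilon^2}\int_0^\pi q\,\Gamma(q+r\cos\psi,r)\,d\psi.$$

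This gives $T_+(0+)$, and the two formulas have the same limit at $r=\varepsilon$. The derivative of the integrand in $r$ is

$$q\Gamma_\tau\cos\psi+(q'\Gamma+qq'\Gamma_\tau+q\Gamma_r).$$

The first term has a nonpositive integral, by concavity and the pairing $\psi\leftrightarrow\pi-\psi$. With $w=c-\tau$, the expression in parentheses is at most

$$\frac{r(c+\tau)\sin^2\psi}{q\sqrt V}\,(wq-V-q^2).$$

Since $c\ge3\varepsilon$, we have $w\ge2\varepsilon-q\ge q$. Therefore

$$V+q^2-wq=w(w-q)+q^2-r^2\ge3(\varepsilon-q)^2\ge0.$$

This proves (a).

For (b), note that $T_-=(r^2/2\varepsilon)\int\sin\theta\,V^{-1/2}d\tau$. Bound $\sin\theta$ by one and substitute $L=(c-\tau+r)/2\in(k,1)$, for which $V=4L(L-r)$. The last inequality follows by integrating $n_L(r)\le r^{3/2}/(2\sqrt{L-r})$. ∎

**Lemma 3.** *Let $F(r)=\int_0^rF'$, with $F'$ integrable and of bounded support. For fixed $c$, the function $\Lambda$ in (A.3) is locally absolutely continuous in $\varepsilon\in(0,c/3]$, and*

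$$\frac{\partial\Lambda}{\partial\varepsilon}=\frac{2\varepsilon}{\pi(c^2-\varepsilon^2)}\int(T_+-T_-)\,dF. \tag{A.7}$$

*In the normalization of Lemma 2,*

$$\int_0^1r\,(T_+-T_-)\,dr=\frac{12\pi}{35}\,k(1+k). \tag{A.8}$$

*Proof.* By Lemma 2, the $T_\pm$ are bounded, locally uniformly in $\varepsilon$. Also $E|\log\rho|<\infty$. So the integrated form of (A.7) is preserved under $L^1$ approximation of $F'$ on a bounded interval. We may thus assume that $F'$ is smooth with compact support in $(0,\infty)$.

We use the standard projective covariance of (A.4). Move the $a_j$, $x$ and $y$ along the vector field $w(s)=w_2(s^2-2P/3)+w_1s$. This preserves the trace to first order. Each difference $s-s'$ has logarithmic derivative $w_2(s+s')+w_1$. Hence the measure (A.4) has logarithmic derivative $3w_2t$, and

$$\dot\rho/\rho=2w_2t+w_1,\qquad \dot t=w(t)+w_2v.$$

Consequently,

$$\dot\Lambda=-3w_1E\{t(K+F)\}-3w_2E\{(4t^2+v-2P/3)K+2t^2F\}.$$

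Apply (A.5), using $t=-\Delta t/6$ and

$$4t^2+v-\frac{2P}3=-\frac{\Delta(v+2t^2)}{12},\qquad \frac{v+14t^2}6=\frac{\Delta(v-10t^2)}{72}+\frac{2P}9.$$

The result is $\dot\Lambda=E\{\kappa(w_1\Pi_1+w_2\Pi_2)\}$, where

$$\Pi_1=\frac{t\sigma}2+\frac{2\eta}3,\qquad \Pi_2=\sigma\Big(\frac{t^2}2+\frac{v-P}3\Big)+\frac{5t\eta}6.$$

By scaling, take $c=3$, and write $e=\varepsilon^2$. Then $P=3+e$, $Q=2-2e$ and $t=\tau-1$. The field

$$w(s)=\frac{(2-s)(3s+P)}{\varepsilon(9-e)}$$

takes the values $0,1,-1$ at $a_1,a_2,a_3$. Thus

$$\frac{\partial\Lambda}{\partial\varepsilon}=\frac{E(\kappa\Pi)}{\varepsilon(9-e)},\qquad \Pi=(3-e)\Pi_1-3\Pi_2.$$

With $\Omega=\tau^2-v$, expansion gives

$$2\Pi=\Omega(2\tau^2-21\tau+27+2\Omega)+e\{\tfrac53\tau^3-9\tau^2+3\tau+27-v(3\tau+1)\}+\tfrac13e^2(\tau-3).$$

We now use the three identities

$$2\tau^2-21\tau+27=\tfrac13(V-\Omega)(9-\tau),\qquad \Omega^2+e^2=2e(\tau^2+v)-S,$$

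$$\tfrac12\partial_\tau Y^2=-(3-\tau)S-2\tau V(\Omega-e),$$

where $\partial_\tau$ is taken at fixed $v$. They give

$$\begin{aligned}2\Pi+Y\partial_\tau\Big(\frac{9-\tau}{6\tau}Y\Big)&=2e(3+\tau)V-S\Big\{\frac{(3-\tau)^2}{2\tau}+\frac{3V}{2\tau^2}\Big\}\\&=2e\{(3+\tau)V\cos^2\theta-\tau v\sin^2\theta\}.\end{aligned}$$

For $r\ne\varepsilon$, $\tau$ is bounded away from zero and $Y$ vanishes at both ends of the interval. So the added term integrates to zero against $d\tau/Y$. Now (A.4) gives (A.7).

Finally, take $F(r)=r^2$ on the range of $\rho$, so that $\Lambda=\frac34E(f_A\rho^2)$. This is an invariant cubic polynomial in the traceless matrix $A$, hence a multiple of $\det A$. At $\operatorname{diag}(2,-1,-1)$ we have $f_A=3u_1^2-1$ and $\rho=\frac32(1-u_1^2)$, which fixes the constant:

$$\Lambda=-\tfrac9{35}\det A=-\tfrac2{105}\,c(c^2-9\varepsilon^2).$$

Substitute this into (A.7), with $c=1+k$ and $c^2-\varepsilon^2=4k$, to obtain (A.8). ∎

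### A.4. Positivity of the derivative

Return to the distribution function $F$ of $\rho_B$. Replacing $B$ by $-B$ if necessary, let $h\ge\delta\ge0$ be its upper and lower half-gaps, and put $H=h+\delta$. Then $\rho_B\le H$. By (A.4) and (A.6), or by (A.1) when $\delta=0$,

$$F'(r)=E_\upsilon\,\frac{r\,\mathbf 1\{\upsilon<r<h+\upsilon\}}{2\sqrt{(r-\upsilon)(r+\delta-\upsilon)(h+\upsilon-r)(h+\upsilon)}}. \tag{A.9}$$

Here $E_\upsilon$ integrates $\upsilon$ against the arcsine law on $(0,\delta)$, with $\upsilon=0$ if $\delta=0$. The classical formula for the logarithmic potential of this law gives

$$\begin{aligned}E_\upsilon\log|\upsilon+d|&\ge\log(\delta/4)&&\text{for all } d,\\ E_\upsilon\log(\upsilon+d)&=2\log\frac{\sqrt d+\sqrt{d+\delta}}2\ge\log(d+\delta/4)&&\text{for } d\ge0.\end{aligned} \tag{A.10}$$

Define $J(L)=\int n_L\,dF$ and

$$G(r)=\begin{cases}r^2/(4h\delta),&r<\delta,\\(2r-\delta)/(4h),&r\ge\delta.\end{cases}$$

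Note that $G(r)/r$ is nondecreasing and $G(r)/r^2$ is nonincreasing.

**Lemma 4.** *(a) $F\ge\min(G,1)$.*

*(b) If $\delta\ge L/10$, then $J(L)\le2.75\,LG(L)$.*

*(c) If $\delta<1/10$ and $\frac12\le L\le1$, then, with $h_0=\min(h,1)$,*

$$4hJ(L)\le L^2\{1.28-E_\upsilon\log|h_0+\upsilon-L|\}.$$

*Proof.* For (a), we show that $F'\ge G'$ on $(0,H)$. Throughout, $s$ has the arcsine law on $(0,1)$.

For $r<\delta$, we have $F'(r)=r\mu(r)/(2h\delta)$, where

$$\mu(r)=E\Big\{\Big(1-\frac{rs}h\Big)\Big(1+\frac{r(1-s)}h\Big)\Big(1+\frac{rs}\delta\Big)\Big(1-\frac{r(1-s)}\delta\Big)\Big\}^{-1/2}.$$

The integrand is log-convex in $r$, and $\mu(0)=1$, $\mu'(0)=0$. So $\mu$ is nondecreasing and at least one.

For $\delta<r<h$, pair $\upsilon$ with $\delta-\upsilon$ in (A.9). The arithmetic–geometric mean inequality gives

$$F'(r)\ge\frac1{2\sqrt{(h+\delta/2-r)(h+\delta/2)}}\ge\frac1{2h}.$$

For $h<r<H$, we have $F'(r)=(r/2)E\{\xi\upsilon(\delta+\xi)(h+\upsilon)\}^{-1/2}$, where $(h-\xi,\delta-\upsilon)=(H-r)(s,1-s)$. Here $\xi\upsilon\le r^2/4$ and $(\delta+\xi)(h+\upsilon)\le H^2\le4h^2$. So again $F'\ge1/(2h)$, which proves (a).

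Next suppose $L\ge\delta$. Put $z=\delta/L$ and $b(z)=\pi(\frac38+\frac z8+\frac{9z^2}{64})$. We claim that

$$4hJ(L)\le L^2\sqrt{\frac hH}\,\{b(z)+\ell\},\qquad \ell=E_\upsilon\log\frac{\max(L,h)}{|h+\upsilon-L|}\ge0. \tag{A.11}$$

By scaling, take $L=1$. In (A.9),

$$(r+\delta-\upsilon)(h+\upsilon)-rH=(h+\upsilon-r)(\delta-\upsilon)\ge0.$$

Let $r_0\le r_1$ be the two numbers $1$ and $h+\upsilon$. Since $r^{5/2}\le r^2$ on $(0,1)$,

$$J(1)\le\frac1{4\sqrt H}E_\upsilon\int_\upsilon^{r_0}\frac{r^2\,dr}{\sqrt{(r-\upsilon)(r_0-r)(r_1-r)}}.$$

Substitute $r=\upsilon+(r_0-\upsilon)s$, and put $\gamma=(r_0-\upsilon)/(r_1-\upsilon)$. Since $r_1-\upsilon\ge h$, the inner integral is at most $\pi h^{-1/2}E\{r^2(1-\gamma s)^{-1/2}\}$. Now

$$Er^2\le\tfrac38+\tfrac14\upsilon+\tfrac38\upsilon^2,$$

and Wallis's inequality gives

$$\pi E\{(1-\gamma s)^{-1/2}-1\}=\pi\sum_{j\ge1}\binom{2j}j^216^{-j}\gamma^j\le-\log(1-\gamma).$$

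Also $(1-\gamma)^{-1}\le\max(1,h)/|h+\upsilon-1|$. Averaging over $\upsilon$, with $E_\upsilon\upsilon=\delta/2$ and $E_\upsilon\upsilon^2=3\delta^2/8$, proves (A.11).

To prove (b) for $L\ge\delta$, use (A.10). It gives $\ell\le\log(4/z)$ always, and $\ell\le\log\{6/(2+z)\}$ when $h\ge3L/2$. When $h\le3L/2$, we have $h/H\le(1+2z/3)^{-1}$. Since $4hLG(L)=L^2(2-z)$, it remains to check on $[\frac1{10},1]$ that

$$b(z)+\log\frac4z\le2.75(2-z)\sqrt{1+\frac{2z}3},\qquad b(z)+\log\frac6{2+z}\le2.75(2-z).$$

The left sides are convex and the right sides are concave, so the endpoints suffice. At $z=1/10$ the left sides are below $4.92$ and $2.28$, and both right sides exceed $5.22$. At $z=1$ the left sides are below $3.40$ and $2.71$, and the right sides are at least $3.55$ and $2.75$.

For $L<\delta$, monotonicity of $\mu$ gives $J(L)\le(L/\delta)^3J(\delta)\le2.75\,LG(L)$. This completes (b).

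For (c), we have $z\le1/5$, so $b(z)<1.28$. If $h\ge1$, then $h/(h+\upsilon-L)\le1/(1+\upsilon-L)$ because $\upsilon\le L$. If $h\le1$, then $\max(L,h)\le1$. In both cases (c) follows from (A.11). ∎

**Lemma 5.** *The integrals $I_\pm=\int T_\pm\,dF$ satisfy $I_+>I_-$.*

*Proof.* Rescale $A$ and $B$ so that $c+\varepsilon=2$. Let $L$ be uniform on $(k,1)$. By Lemma 2(b), $I_-\le EJ(L)$. Since $k(1+k)\ge3/4$,

$$EL^2=\tfrac13(1+k+k^2)\le\tfrac79\,k(1+k).$$

Because $T_+$ is nonincreasing and vanishes beyond $1$, replacing $F$ by a smaller function on $[0,1]$ can only lower $I_+$. By (A.8) and $24\pi/35>2.15$,

$$F(r)\ge\gamma r^2\text{ on }[0,1]\quad\Longrightarrow\quad I_+\ge2.15\,\gamma\,k(1+k). \tag{A.12}$$

*Case 1: $G(1)>1$.* Then $4h+\delta<2$, so $H<4/5$. Lemma 2(b) gives $I_-\le(4/5)^{3/2}\sqrt5=1.6$. By Lemma 4(a), we can take $\gamma=1$ in (A.12), so $I_+>1.61$.

In the remaining cases $G(1)\le1$. Then $F(r)\ge G(r)\ge G(1)r^2$ on $[0,1]$, and (A.12) holds with $\gamma=G(1)$.

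*Case 2: $\delta\ge1/10$.* Lemma 4(b) gives $J(L)\le2.75\,L^2G(1)$. Therefore $I_-\le2.14\,G(1)k(1+k)<I_+$.

For the last two cases, we use $-\log|d|\le\log(2/\varepsilon)+\log_+\{\varepsilon/(2|d|)\}$. The average of the last term over any interval of length $\varepsilon$ is at most one. So, when $\delta<1/10$, Lemma 4(c) gives

$$4hI_-\le EL^2\,\{1.28+\log(2/\varepsilon)\}+1. \tag{A.13}$$

*Case 3: $\delta<1/10\le\varepsilon$.* By (A.12), $4hI_+\ge4.08\,k(1+k)$. By (A.13),

$$\frac{4hI_-}{k(1+k)}\le\frac79\Big(1.28+\log\frac2\varepsilon\Big)+\frac1{(1-\varepsilon)(2-\varepsilon)}.$$

The right side is convex in $\varepsilon$. It is below $3.92$ at $\varepsilon=1/10$ and below $3.41$ at $\varepsilon=1/2$.

*Case 4: $\omega=\max(\varepsilon,\delta)<1/10$.* Use (A.13) if $\omega=\varepsilon$, and Lemma 4(c) with (A.10) if $\omega=\delta$. In either case,

$$4hI_-\le2.98+\log(1/\omega).$$

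On the other hand, $I_+\ge\int T_+\,dG$ and $k>0.9$. So Lemma 2(a) gives

$$4hI_+\ge2\pi k\int_\omega^k\frac{k-r}r\,dr\ge2\pi k^2\Big(\log\frac k\omega-1\Big)\ge5\Big(\log\frac1\omega-1.11\Big).$$

The difference of the two bounds is at least $4\log10-8.53>0$. ∎

### A.5. Proofs of Theorem 2 and the corollaries

Take $\sum a_i=0$, and use the coordinates $\alpha=a_1$ and $\beta=-a_3$. They range over the cone $\beta/2\le\alpha\le2\beta$. Write $m_2=\Lambda(\alpha,\beta)$. Sign symmetry gives

$$\Lambda(\beta,\alpha)=-\Lambda(\alpha,\beta). \tag{A.14}$$

*Part (i).* On the half $\alpha\ge\beta$, Lemmas 3 and 5 and continuity show that $\Lambda$ is strictly increasing in $\beta$. If $\alpha'>\alpha\ge\beta$, this fact and Lemma 1 give

$$\Lambda(\alpha',\beta)<\Lambda(\alpha',\beta\alpha'/\alpha)\le\Lambda(\alpha,\beta).$$

So $\Lambda$ is strictly decreasing in $\alpha$ on this half. By (A.14), both statements hold on the other half, and hence on the whole cone. They are preserved under mixtures over $B$. This proves (i).

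Corollary 1 follows, because $\Lambda(\alpha,\alpha)=0$ and $m_1-2m_2+m_3=-3\Lambda$.

*Part (ii).* Suppose $m(a)=m(a')$ with $a\ne a'$. The traces agree, and we take them to be zero. If $\alpha'\ge\alpha$ and $\beta'\le\beta$, then $(\alpha',\beta)$ lies in the cone, and (i) gives $m_2(a')<m_2(a)$. The same argument applies with $a$ and $a'$ exchanged. We may therefore assume that $\alpha<\alpha'$ and $\beta<\beta'$. Then $a$ is majorized by $sa'$ for some $s\in[0,1)$.

The function $\Phi(a)=E(\lambda_1-\lambda_3)(\operatorname{diag}(a)+W)$ is convex and permutation invariant. Hence

$$\Phi(a)\le\Phi(sa')\le s\Phi(a')+(1-s)\Phi(0).$$

It remains to show that $\Phi(0)<\Phi(a')$. With $A'=\operatorname{diag}(a')$, we have

$$2\lambda_1(W)\le\lambda_1(W+A')+\lambda_1(W-A').$$

Equality forces every top eigenvector of $W$ to be an eigenvector of $A'$. A top eigenvector of $OBO^T$ can be chosen uniformly distributed, and $A'$ is not scalar. So the inequality is almost surely strict. By sign symmetry, its two sides have expectations $\Phi(0)$ and $\Phi(a')$. Thus $\Phi(a)<\Phi(a')$, which contradicts $m(a)=m(a')$.

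Finally, $m$ is Lipschitz and $\|m(a)-a\|\le E\|W\|_F$. It is therefore a proper continuous injection, so it has a closed image and a continuous inverse.

For Corollary 2, the centered vectors $\lambda(D_j)$ are independent and identically distributed with mean $m(a)$. Hence $\|m(\hat a_n)-m(a)\|\le2\|\bar\lambda_n-m(a)\|\to0$ almost surely, and part (ii) applies. ∎

### A.6. Proof of Theorem 3

Let $\zeta\in\mathbb C$ represent the traceless part of a $2\times2$ principal block of $O^TAO$. Define $\zeta'$ likewise from $a'$. Both variables are bounded and rotation invariant.

By invariance, $E|\zeta|^2$ is a fixed multiple of $\sum(a_i-\bar a)^2$, where $\bar a$ is the mean of the $a_i$. So $E|\zeta|^2=E|\zeta'|^2$. The laws differ, because the essential supremum of $|\zeta|$ is $(a_1-a_d)/2$.

We first show that the continuous radial function

$$g(s)=E|s+\zeta|-E|s+\zeta'|,\qquad s\in\mathbb C,$$

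takes both signs. For large $|s|$,

$$E|s+\zeta|=\sum_{j\ge0}\binom{1/2}{j}^2E|\zeta|^{2j}\,|s|^{1-2j}.$$

Moments determine a bounded law, so $g\not\equiv0$.

Next, $\int_{|s|<M}|s+\zeta|\,ds=M^3\varphi(\zeta/M)$ for a function $\varphi$ that is radial and smooth near zero. This integral therefore equals $c_0M^3+c_1M|\zeta|^2+O(M^{-1})$. It follows that $\int_{|s|<M}g\to0$ as $M\to\infty$, so $g$ takes both signs.

Fix $1\le i<d$ and $s\ge0$. Let $B_M$ be diagonal, with entries $-Mi\pm s$ in positions $i,i+1$ and entry $-Mj$ in each other position $j$. Then center it to have trace zero.

As $M\to\infty$, the eigenvalues of $O^TAO+B_M$ agree with those of its block-diagonal part up to $O(M^{-1})$, uniformly in $O$. Every diagonal entry of $O^TAO$ has mean $\bar a$. Thus, for the noise $OB_MO^T$,

$$m(a)-m(a')\longrightarrow g(s)(e_i-e_{i+1}).$$

Consider the set of vectors $m(a)-m(a')$ as the noise ranges over all bounded, mean-zero, rotation-invariant laws. It is a convex subset of the hyperplane of vectors with sum zero. Its closure contains a positive and a negative multiple of each basis vector $e_i-e_{i+1}$. Zero therefore lies in the relative interior of the closure, and hence in the set itself. This proves (i).

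If $a$ is symmetric about zero, replacing $W$ by $-W$ reverses and negates $m(a)$. When both spectra are symmetric, the equality $m(a)=m(a')$ thus also holds for $-W$, and so for the equal mixture of $W$ and $-W$. For $d\ge4$, take

$$a=(\sqrt2,0,\dots,0,-\sqrt2),\qquad a'=(1,1,0,\dots,0,-1,-1).$$

This proves (ii). ∎
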